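\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\costrate}{{\rm cr}}
\newcommand{\roe}{{\rm RoE}}
\newcommand{\optim}{{\rm OPT}}
\newcommand{\algor}{{\rm ALG}}
\newcommand{\lru}{{\rm LRU}}
\newcommand{\plfu}{{\rm PLFU}}
\newcommand{\alfu}{{\rm ALFU}}
\newcommand{\rlfu}{{\rm RLFU}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{In-Cache LFU with Inherited Counters:\\ An Exact Analysis under Independent Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perfect LFU (PLFU) keeps the $k$ most popular pages in a cache of size $k$. In the analysis of Mari, Mukherjee, Ren and Sankowski, it pays $2$ for each request to any other page, and it is within a factor $2$ of the best online algorithm when requests are i.i.d. In-Cache LFU knows much less, since it keeps counters only for the cached pages. We ask whether it can still match PLFU on i.i.d.\ requests. The answer depends on what happens to a counter at an eviction. If the counter is reset, the long-run cost can be $\Omega(\log k)$ times that of PLFU.

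Our main result is an exact solution of the version in which the incoming page inherits the counter, with unbounded counters and ties broken by slot number. This algorithm is the Space-Saving summary used as a cache, and it is also CLOCK with unbounded counters. For every $k$ and every distribution $(p_i)$ on finitely many, but more than $k$, pages, the probability that page $i$ is cached converges to $\min\{1,p_i/v\}$, where $v$ makes these numbers sum to $k$. In particular, if no $p_i$ exceeds $1/k$, the long-run hit ratio is exactly $k\sum_i p_i^2$. It follows that on every such distribution the long-run cost is at most that of PLFU and at most that of LRU. We also bound the error of the formula on finite sequences and evaluate it for power-law and multi-core power-law requests.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A cache that knows how popular each page is should keep the most popular ones. Learning the popularities by counting takes a counter for every page, and a storage system has far more pages than cache slots. The usual remedy, called In-Cache LFU~\cite{breslau}, is to keep counters only for the pages that are currently cached.

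Mari, Mukherjee, Ren and Sankowski~\cite{mmrs} bound the cost of Perfect LFU (PLFU) against the offline optimum under independent requests. In a footnote, they argue that passing from PLFU to In-Cache LFU costs nothing. That argument applies to a lazy version of PLFU, which still knows the ranking of the pages. It does not cover an algorithm that has to learn the ranking and forgets every page it evicts. This leads to the question of this paper: {\em can an LFU rule with one counter per slot, and no other memory, match PLFU on every distribution?}

We show that it can, provided that the counter stays in the slot when the page leaves. All of the following results concern i.i.d.\ requests.
\begin{itemize}
\item[-] With inherited counters and a fixed tie-breaking order, the limiting probability that a page is cached is proportional to its popularity, capped at $1$. This holds exactly, for every cache size and every distribution.
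\item[-] The long-run cost of this algorithm is never above that of PLFU or that of LRU. So it is within a factor $2$ of every online algorithm, including those that know the distribution. The constant $2$ is tight for this algorithm.
\item[-] The formula for the cost holds on finite sequences up to an explicit error, which does not depend on the gaps between page probabilities.
\item[-] If counters are reset at evictions, the long-run cost can be $\Omega(\log k)$ times that of PLFU, however ties are broken.
\end{itemize}

\paragraph{The paging problem.}
There are $m$ pages and a cache of $k$ slots, with $1\le k<m<\infty$. The cache starts empty. A requested page that is not cached causes a {\em fault} and must be loaded, which evicts another page if the cache is full. The cost $\algor(\sigma)$ of an algorithm on a sequence $\sigma$ is its number of loads, and $\optim$ is the offline optimum.

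\paragraph{Stochastic input model.}
The requests $x_1,x_2,\dots$ are drawn independently from a distribution $\pi$ with probabilities $p_1\ge\dots\ge p_m>0$. We write $p(A)=\sum_{i\in A}p_i$ and $p[a:b]=\sum_{i=a}^b p_i$. As in~\cite{mmrs}, $\E^n_\sigma$ is the expectation over sequences of length $n$, and the {\em cost rate} and the {\em ratio-of-expectations} are
\[
\costrate(\algor)=\limsup_{n\to\infty}\frac{\E^n_\sigma[\algor(\sigma)]}{n},
\qquad
\roe(\algor)=\limsup_{n\to\infty}\frac{\E^n_\sigma[\algor(\sigma)]}{\E^n_\sigma[\optim(\sigma)]}.
\]
An online algorithm faults on each request with probability at least $p[k+1:m]$. Keeping pages $1,\dots,k-1$ permanently gives cost rate at most $p[k:m]$. The best online cost rate therefore lies between these two numbers.

\paragraph{Least-Frequently-Used.}
We compare three algorithms.
\begin{itemize}
\item[-] {\em Perfect LFU} ($\plfu$), in the idealized form analyzed in~\cite{mmrs}, holds pages $1,\dots,k$. It serves any other page by swapping it in and out, so $\costrate(\plfu)=2\,p[k+1:m]$.
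\item[-] {\em Resetting LFU} ($\rlfu$) gives a newly loaded page the counter value $1$ and adds $1$ at each hit. On a fault with a full cache, it evicts a page with the smallest counter.
\item[-] {\em Aging LFU} ($\alfu$) has a counter $c_j$ for each slot $j=1,\dots,k$, initially $0$. A hit adds $1$ to the counter of its slot. On a fault, the {\em victim} is the slot with the smallest counter, and the lowest-numbered such slot in case of a tie. The requested page replaces the content of the victim, and the counter of that slot increases by $1$.
\end{itemize}
$\alfu$ is not a new algorithm. It is the Space-Saving summary~\cite{spacesaving} with a fixed tie-breaking order, and inheriting the victim's priority is the idea behind LFU with dynamic aging~\cite{arlitt}. It is also a form of generalized CLOCK~\cite{corbato,smith}: a hit increments the page's counter; on a fault, a hand sweeps the slots cyclically and decrements counters until it meets a zero; the new page is put there with counter zero, and the hand moves one slot on.\footnote{Give slot $j$ the key $K_j=kc_j+j-1$, and let $h$ be the number of moves the hand has made. By induction, $K_j\ge h$, the CLOCK counter of slot $j$ is $\lfloor (K_j-h)/k\rfloor$, and a sweep stops when $h=\min_jK_j$. The slot with the smallest key is the victim of $\alfu$.}

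\paragraph{Related works.}
Paging under independent requests goes back to Aho, Denning and Ullman~\cite{adu}. Exact fault rates are known for LRU and FIFO~\cite{king} and for a family of list-based policies~\cite{gast}, as sums over cache configurations. LRU can be $\Omega(\log k)$ times worse than the best online algorithm~\cite{fw,mmrs}. Mari et al.~\cite{mmrs} bound $\roe(\plfu)$ by $O(\log k)$ in general and by a constant for power laws with $m\ge 2k$.

Kumar, Levin, Naor and Panigrahi~\cite{klnp} give bounds against $\optim$ in terms of a parameter $\mathcal H=O(\log k)$ called subset entropy. They prove $O(\mathcal H)$ for PLFU and for the LFU rule that counts all pages, and $O(\mathcal H^3)$ for LRU. Theorem~\ref{thm:compare} extends their $O(\mathcal H)$ bound, in the long run, to a rule that remembers nothing about uncached pages. Bura et al.~\cite{bura} obtain constant regret against the best static cache with a bank of counters that grows over time.

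The analyses of generalized CLOCK that we know of are approximate. Nicola, Dan and Dias~\cite{nicola} give an approximation validated by simulation. Wang, Desnoyers and Van Houdt~\cite{wang} develop time-to-live approximations for a family of CLOCK-like policies. Reasoning of this kind suggests our formula: if the hand made $v$ revolutions per request at constant speed, page $i$ would behave like a queue with load $p_i/v$. We claim no novelty for the formula as an approximation. The actual hand moves irregularly and depends on all the pages, and our result is that the formula is nevertheless exact, even for a cache with three slots.

The closest rigorous result is due to Ting~\cite{ting}. His Unbiased Space Saving sketch replaces the victim's item only with probability $1/(c+1)$, where $c$ is the victim's counter. He shows that on i.i.d.\ streams it eventually holds the frequent items and samples the others in proportion to their probabilities, which is the same form of limit as ours. That sketch eventually declines almost every missing item, so it is not a paging algorithm in the above sense. Our theorem concerns the original deterministic rule, which admits every item. The proof uses the correspondence, due to Agarwal et al.~\cite{mergeable}, between Space-Saving and the Misra--Gries summary~\cite{mg}.

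\paragraph{Organization.}
Section~\ref{sec:theory} states the four theorems and proves the first two. Sections~\ref{sec:power} and~\ref{sec:multi} apply the formula to power-law and multi-core power-law distributions. Section~\ref{sec:conclusion} discusses tightness and open questions. The remaining proofs are in the appendices.

\section{Theoretical results}
\label{sec:theory}
The function $v\mapsto\sum_i\min\{1,p_i/v\}$ is continuous, equals $m$ on $(0,p_m]$, and then decreases strictly to $0$. Hence there is a unique $v>0$ such that
\[
\rho_i:=\min\{1,p_i/v\}\qquad\text{satisfies}\qquad\sum_{i=1}^m\rho_i=k .
\]
Let $S_t$ be the content of the cache of $\alfu$ after $t$ requests.

\begin{theorem}
\label{thm:exact}
For every $k$, every $\pi$ and every page $i$,
\[
\lim_{t\to\infty}\Pr(i\in S_t)=\rho_i,
\qquad\text{and hence}\qquad
\costrate(\alfu)=\sum_{i=1}^m p_i(1-\rho_i).
\]
In particular, if $p_1\le 1/k$, then $\rho_i=kp_i$ and $\costrate(\alfu)=1-k\sum_ip_i^2$.
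\end{theorem}

\begin{theorem}
\label{thm:compare}
For every $k$ and every $\pi$,
\begin{align*}
\costrate(\alfu)&\le\min\{\costrate(\plfu),\costrate(\lru)\},\\
\roe(\alfu)&\le\min\{\roe(\plfu),\roe(\lru)\}.
\end{align*}
In particular, $\costrate(\alfu)\le2\,\costrate(\algor)$ for every online algorithm $\algor$.
\end{theorem}

The next theorem bounds the effect of the cold start.

\begin{theorem}
\label{thm:finite}
There is an absolute constant $C$ such that, for all $k$, $\pi$ and $n$,
\[
\Big|\E^n_\sigma[\alfu(\sigma)]-n\cdot\costrate(\alfu)\Big|\le C\,\frac{\sqrt{kn\ln(2k)}}{p[k:m]}.
\]
\end{theorem}

\noindent For example, when $p[k:m]$ is bounded below by a constant, the expected cost per request is within $\varepsilon$ of its limit after $O(\varepsilon^{-2}k\log(2k))$ requests. Finally, resetting the counters destroys the comparison with $\plfu$.

\begin{theorem}
\label{thm:reset}
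There is an absolute constant $c>0$ such that, for all sufficiently large $k$, some distribution satisfies $\roe(\alfu)\le\roe(\plfu)\le6$ while, for every online tie-breaking rule,
\[
\costrate(\rlfu)\ge c\ln k\cdot\costrate(\plfu)
\qquad\text{and}\qquad
\roe(\rlfu)\ge c\ln k .
\]
\end{theorem}

\noindent{\bf Technical Overview.}
In the CLOCK picture, each request buys its page one revolution of the hand. Counting therefore gives the fraction of {\em revolutions} that a page spends in the cache. The hit ratio depends on the fraction of {\em requests} during which it is cached. The two could differ, because the duration of a revolution depends on what is in the cache.

We show that they agree by following one slot at a time, without computing the stationary law of the whole cache. We cut the sequence into phases in such a way that our slot can change its page only at the last request of a phase. The identity of that request has no effect on when later phases end. So we hide the last request of each phase and reveal all the others. The revealed data determine the phase lengths. Given these data, the law of the page in our slot evolves by a simple averaging rule, and a potential function shows that its total movement over all time is bounded. A sequence that converges has the same average per phase and per request, and this gives Theorem~\ref{thm:exact}.

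The same bound on the total movement gives Theorem~\ref{thm:finite} (Appendix~\ref{app:finite}). For Theorem~\ref{thm:reset}, we show that unpopular pages that collect a few requests before the cache fills can stay forever (Appendix~\ref{app:reset}).

\subsection{Proof of Theorems~\ref{thm:exact} and~\ref{thm:compare}}
\label{sec:proof}
We begin with the deduction of the second theorem from the first.

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
We have $p_i=v\rho_i$ whenever $\rho_i<1$, and $\sum_{i\le k}(1-\rho_i)=\sum_{i>k}\rho_i$. So
\[
\costrate(\alfu)=v\sum_i\rho_i(1-\rho_i)
\le v\sum_{i\le k}(1-\rho_i)+v\sum_{i>k}\rho_i
=2v\sum_{i>k}\rho_i\le2\,p[k+1:m].
\]

Now let $h_i$ be the limiting probability that LRU holds page $i$. Reading the requests backwards, $h_i$ is the probability that $i$ is among the first $k$ distinct pages of an i.i.d.\ sequence. Decompose this event according to the word that precedes the first $i$. Then $h_i/p_i$ is the sum of the probabilities of all finite words that avoid $i$ and have fewer than $k$ distinct letters. For $i<j$, renaming $j$ as $i$ maps these words bijectively to the corresponding words for $j$, and does not decrease their probabilities. Thus $h_i/p_i\le h_j/p_j$.

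Both $h$ and $\rho$ sum to $k$. If they differ, let $a$ be the first index with $h_a>\rho_a$. Then $\rho_a<1$, so $h_a/p_a>1/v$, and hence $h_j>p_j/v\ge\rho_j$ for all $j\ge a$. Therefore
\[
\costrate(\lru)-\costrate(\alfu)=\sum_ip_i(\rho_i-h_i)=\sum_i(p_i-p_a)(\rho_i-h_i)\ge0 ,
\]
since every term of the last sum is nonnegative. For each of the three algorithms, the expected cost per request converges to a positive limit. So the inequalities between cost rates carry over to $\roe$.
\end{proof}

We turn to Theorem~\ref{thm:exact}. Regard the empty slots as holding $k$ distinct {\em dummy} pages with $p_i=\rho_i=0$, so that $|S_t|=k$ always. Sums over pages include the dummies. Let $N_i(t)$ be the number of requests for $i$ among $x_1,\dots,x_t$, and put
\[
w_i=\min\{p_i,v\}=v\rho_i,\qquad \tau=p[k:m],\qquad \ell=\ln(2k).
\]
Note that $\sum_iw_i=kv\le1$. We write $\Delta a_t=a_t-a_{t-1}$ for any sequence $a$.

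\paragraph{The phases of one slot.}
Fix a slot $s$, and let $Z_t$ be its page after step $t$. Everything defined below depends on $s$, and we add a superscript $s$ only when we sum over slots. Define shifted counters and their minimum by
\[
d_j=c_j+\one[j>s],\qquad L=\min_jd_j .
\]
The victim is the slot that minimizes $kc_j+j$. Up to an additive constant this equals $kd_j+r_j$, where $r_j=(j-s-1)\bmod k\in\{0,\dots,k-1\}$. Since $r_s=k-1$, we obtain:
\begin{equation}
\label{eq:victim}
\text{the victim $j$ has $d_j=L$, and it is $s$ only if no other slot has $d_j=L$.}
\end{equation}
The {\em credit} $q(i)$ of page $i$ is $d_j-L$ if $i$ is in slot $j$, and $0$ if $i$ is not cached. Pages with positive credit are {\em marked}. We write $q_t$, $L_t$ and $M_t$ for the credits, the minimum and the set of marked pages after step $t$. Always $|M_t|\le k-1$. Initially $L_0=0$, the dummies in the slots $j>s$ have credit $1$, and all other credits are $0$.

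Step $t$ is {\em closing} if $|M_{t-1}|=k-1$ and $x_t\notin M_{t-1}$. The closing steps are the ends of the phases. Parts (a) and (b) of the next lemma are the correspondence with Misra--Gries~\cite{mergeable}. Part (c) is where the tie-breaking order is used.

\begin{lemma}
\label{lem:dynamics}
\begin{itemize}
\item[(a)] If step $t$ is not closing, then $L_t=L_{t-1}$, the credit of $x_t$ increases by $1$, and no other credit changes.
\item[(b)] If step $t$ is closing, then $L_t=L_{t-1}+1$, every credit in $M_{t-1}$ decreases by $1$, and all other credits remain $0$.
\item[(c)] If step $t$ is closing and $Z_{t-1}\notin M_{t-1}$, then $Z_t=x_t$. Otherwise $Z_t=Z_{t-1}$.
\end{itemize}
\end{lemma}
\begin{proof}
A request for a marked page increments a slot above the minimum, which gives (a) in this case. A request for an unmarked page increments a slot with $d_j=L_{t-1}$: either its own slot or, by~\eqref{eq:victim}, the victim. An evicted page has credit $0$ both before and after the step. There are $k-|M_{t-1}|$ slots at the minimum, so the minimum rises exactly when $|M_{t-1}|=k-1$. This proves (a) and (b).

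By~\eqref{eq:victim}, slot $s$ can change its page only at a fault at which it is the only slot at the minimum. Such a step is closing and has $Z_{t-1}\notin M_{t-1}$. Conversely, if these two conditions hold, then $s$ is the only slot at the minimum. The request is then either $Z_{t-1}$ itself or a fault with victim $s$, and in both cases $Z_t=x_t$.
\end{proof}

\paragraph{Hiding the closing requests.}
Let $y_t=*$ if step $t$ is closing, and $y_t=x_t$ otherwise. The update in Lemma~\ref{lem:dynamics}(b) does not depend on $x_t$. Hence $q_t$, $L_t$ and $M_t$ are functions of $y_1,\dots,y_t$. Define the random probability vector
\[
\mu_t(i)=\Pr(Z_t=i\mid y_1,\dots,y_t).
\]
Since $x_t$ is independent of the past, every function $g$ of $(y_1,\dots,y_{t-1},x_t)$ satisfies
\begin{equation}
\label{eq:filter}
\E\big[\one[Z_{t-1}=i]\,g\big]=\E\big[\mu_{t-1}(i)\,g\big].
\end{equation}
The following lemma is the main step.

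\begin{lemma}
\label{lem:variation}
Almost surely, $\sum_{t\ge1}\|\mu_t-\mu_{t-1}\|_1\le2/\tau$.
\end{lemma}
\begin{proof}
Given $y_1,\dots,y_{t-1}$, the variables $Z_{t-1}$ and $x_t$ are independent, and $y_t$ is a function of $x_t$. So after conditioning also on $y_t$ they remain independent, and $Z_{t-1}$ still has law $\mu_{t-1}$. By Lemma~\ref{lem:dynamics}(c), $\mu_t=\mu_{t-1}$ if step $t$ is not closing.

Suppose that it is closing. Let $U$ be the complement of $M_{t-1}$, so that $p(U)\ge\tau$. The conditional law of $x_t$ is $\pi$ conditioned on $U$. Writing $\mu=\mu_{t-1}$, Lemma~\ref{lem:dynamics}(c) gives
\begin{equation}
\label{eq:average}
\mu_t(i)=\mu(i)\quad(i\notin U),\qquad\qquad \mu_t(i)=\mu(U)\,\frac{p_i}{p(U)}\quad(i\in U).
\end{equation}
Consider the following potential, a sum over unordered pairs of distinct pages:
\[
\Phi(\mu)=\sum_{\{i,j\}}\big|\mu(i)p_j-\mu(j)p_i\big|\in[0,1].
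\]
Under~\eqref{eq:average}, pairs disjoint from $U$ keep their value, and pairs inside $U$ drop to $0$. For a fixed $j\notin U$, the mixed pairs do not increase in total, because
\[
\sum_{i\in U}\big|\mu_t(i)p_j-\mu_t(j)p_i\big|=\big|\mu(U)p_j-\mu(j)p(U)\big|\le\sum_{i\in U}\big|\mu(i)p_j-\mu(j)p_i\big| .
\]
Consequently
\begin{align*}
\|\mu_t-\mu\|_1&=\frac1{p(U)}\sum_{i\in U}\Big|\sum_{j\in U}\big(\mu(j)p_i-\mu(i)p_j\big)\Big|\\
&\le\frac2\tau\sum_{\{i,j\}\subseteq U}\big|\mu(i)p_j-\mu(j)p_i\big|
\le\frac2\tau\big(\Phi(\mu)-\Phi(\mu_t)\big).
\end{align*}
Summing over $t$ proves the lemma.
\end{proof}

We use the lemma through summation by parts. Let $e_t(i)$ be any numbers with $e_0(i)=0$ and $|e_t(i)|\le D$ for $t\le n$. Then
\begin{equation}
\label{eq:abel}
\sum_i\Big|\sum_{t=1}^n\mu_{t-1}(i)\,\Delta e_t(i)\Big|
=\sum_i\Big|\mu_{n-1}(i)e_n(i)-\sum_{t=1}^{n-1}e_t(i)\,\Delta\mu_t(i)\Big|
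\le\frac{3D}{\tau}.
\end{equation}

\paragraph{Counting phases.}
Two more facts are needed. The first says that each phase spent in a slot is paid for by a request.

\begin{lemma}
\label{lem:charge}
For every page $i$ and every $n$,
\[
\sum_{s=1}^k\sum_{t=1}^n\one[Z^s_{t-1}=i]\,\Delta L^s_t\le N_i(n)+\one[i\text{ is a dummy}].
\]
\end{lemma}
\begin{proof}
Fix $s$, and let $t_1<t_2<\cdots$ be its closing steps. Before $t_1$ the slot holds its own dummy, which accounts for the last term. For $r\ge1$, the page held just before $t_{r+1}$ is $Z_{t_r}$. After step $t_r$ we have $c_s=d_s\ge L_{t_r}=r$, so $c_s$ rose to $r$ at some step $u\le t_r$, and $Z_u=x_u$. Before each step in $(u,t_r]$ we have $L\le r-1<d_s$, so $s$ is not the victim. Hence $Z_{t_r}=x_u$. Each request increments exactly one counter, so different pairs $(s,r)$ give different steps $u$.
\end{proof}

The second fact says that phases end at rate $v$. At a closing step $t$, call $B_t=M_{t-1}\cup\{x_t\}$ the {\em block} of the phase. It has exactly $k$ pages. Let $C_t(i)$ be the number of blocks up to step $t$ that contain $i$. The proof of the following concentration bound is in Appendix~\ref{app:missing}.

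\begin{lemma}
\label{lem:rate}
Let $n\ge k\ell$, and let $D$ be the maximum of $|L_t-vt|$ and $|C_t(i)-w_it|$ over all $t\le n$ and all pages $i$. Then $\E[D]\le C_0\sqrt{n\ell/k}$ for an absolute constant $C_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We have $\Pr(i\in S_t)=\sum_s\E[\mu^s_t(i)]$. This converges as $t\to\infty$, by Lemma~\ref{lem:variation}. To identify the limit, take $n\ge k\ell$ and put
\[
a_i=v\sum_{t=1}^n\Pr(i\in S_{t-1}),\qquad
b_i=\sum_s\sum_{t=1}^n\E\big[\mu^s_{t-1}(i)\,\Delta L^s_t\big],\qquad
\eta=\frac{3C_0\sqrt{kn\ell}}{\tau}.
\]
Apply~\eqref{eq:abel} to each slot with $e_t(i)=L^s_t-vt$. Together with Lemma~\ref{lem:rate}, this gives $\sum_i|a_i-b_i|\le\eta$. By~\eqref{eq:filter} and Lemma~\ref{lem:charge}, $b_i\le np_i+\one[i\text{ is a dummy}]$. Trivially $a_i\le nv$. Since $w_i=\min\{p_i,v\}$, it follows that $\sum_i(a_i-nw_i)^+\le\eta+k$. But $\sum_ia_i=nkv=\sum_inw_i$, so
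\begin{equation}
\label{eq:occupancy}
\sum_i|a_i-nw_i|\le2(\eta+k).
\end{equation}
Divide by $nv$ and let $n\to\infty$. The averages of $\Pr(i\in S_t)$ tend to $w_i/v=\rho_i$, so this is the limit. The fault probability at step $t+1$ is $\sum_ip_i\Pr(i\notin S_t)$, which gives the cost rate. If $p_1\le1/k$, then $v=1/k$ solves the defining equation.
\end{proof}

\section{The power-law case}
\label{sec:power}
Let $p_i=i^{-\alpha}/\zeta_m(\alpha)$, where $\zeta_m(\alpha)=\sum_{i\le m}i^{-\alpha}$. If $k\le\zeta_m(\alpha)$, then $p_1\le 1/k$, and the long-run hit ratio of $\alfu$ is exactly
\[
k\,\frac{\zeta_m(2\alpha)}{\zeta_m(\alpha)^2}.
\]
For $\alpha\le1$, this covers any given $k$ once $m$ is large enough. For $\alpha>1$, the factor $2$ of Theorem~\ref{thm:compare} improves as follows.

\begin{corollary}
\label{cor:power}
Fix $\alpha>1$, and let $k\to\infty$ and $m/k\to\infty$. The ratio of $\costrate(\alfu)$ to the best online cost rate tends to
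\[
R_\alpha=\Big(\frac{\alpha}{\alpha-1}\Big)^{\alpha-1}\frac{\alpha}{2\alpha-1}<\frac e2 .
\]
\end{corollary}
\begin{proof}
Rescale the probabilities to $u_i=(i/k)^{-\alpha}$, with $u_i=0$ for $i>m$, and let $z_k$ be the correspondingly rescaled value of $v$. We use only that, for every $x>0$,
\begin{equation}
\label{eq:profile}
u_{\lceil xk\rceil}\le x^{-\alpha}\qquad\text{and}\qquad u_{\lceil xk\rceil}\to x^{-\alpha}.
\end{equation}
For fixed $z>0$, dominated convergence gives
\[
\frac1k\sum_i\min\{1,u_i/z\}\to\int_0^\infty\min\{1,x^{-\alpha}/z\}\,dx=\frac{\alpha}{\alpha-1}\,z^{-1/\alpha}.
\]
The left side is monotone in $z$ and equals $1$ at $z_k$. So $z_k\to b^{-\alpha}$, where $b=(\alpha-1)/\alpha$. By dominated convergence again,
\[
\frac1k\sum_iu_i\Big(1-\frac{u_i}{z_k}\Big)^+\to\int_b^\infty x^{-\alpha}\Big(1-\frac{b^\alpha}{x^\alpha}\Big)dx=\frac{\alpha\,b^{1-\alpha}}{(\alpha-1)(2\alpha-1)} .
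\]
Both $\frac1k\sum_{i>k}u_i$ and $\frac1k\sum_{i\ge k}u_i$ tend to $1/(\alpha-1)$, so the ratio tends to $R_\alpha$. Finally, concavity gives $\int_{\alpha-1}^\alpha\ln x\,dx<\ln(\alpha-\frac12)$, which rearranges to $R_\alpha<e/2$.
\end{proof}

The corresponding constant for LRU, found by Jelenkovi\'c~\cite{jelenkovic} for infinitely many pages, is $(1-1/\alpha)\,\Gamma(1-1/\alpha)^\alpha$. At $\alpha=2$ the two constants are $4/3$ for $\alfu$ and $\pi/2$ for LRU. As $\alpha\to\infty$ they tend to about $1.36$ and $1.78$.

\section{The multi-core power-law case}
\label{sec:multi}
In the model of~\cite{mmrs} for $\kappa\ge1$ cores, requests are i.i.d.\ with probabilities
\[
\tilde p_i=\frac{g_i}{W(\kappa)},\qquad g_i=1-(1-p_i)^\kappa,\qquad W(\kappa)=\sum_i\big(1-(1-p_i)^\kappa\big),
\]
where $(p_i)$ is a power law. Here $W(\kappa)$ is the expected number of distinct pages among $\kappa$ simultaneous requests.

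\begin{corollary}
If $k\le W(\kappa)$, the long-run hit ratio of $\alfu$ under $(\tilde p_i)$ is exactly
\[
k\,\frac{2W(\kappa)-W(2\kappa)}{W(\kappa)^2}.
\]
If $\alpha>1$ is fixed, $k\to\infty$, $m/k\to\infty$ and $\kappa=o(k^\alpha)$, then the ratio of $\costrate(\alfu)$ to the best online cost rate tends to $R_\alpha$.
\end{corollary}
\begin{proof}
In the first case $\tilde p_1\le1/k$, and $g_i^2=2g_i-\big(1-(1-p_i)^{2\kappa}\big)$. So the claim follows from Theorem~\ref{thm:exact}. In the second case, put $u_i=g_i\,\zeta_m(\alpha)k^\alpha/\kappa$. We have $1-e^{-\kappa p_i}\le g_i\le\kappa p_i$, and $\kappa p_{\lceil xk\rceil}\to0$ for every $x>0$. Hence~\eqref{eq:profile} holds, and the proof of Corollary~\ref{cor:power} applies.
\end{proof}

The second case includes $\kappa\le k$, the range that~\cite{mmrs} describes as typical.

\section{Concluding remarks}
\label{sec:conclusion}
Under independent requests, one inherited counter per slot is enough to match the long-run costs of PLFU and LRU on every distribution, and the resulting hit probabilities have a closed form. We end with the limits of these results.

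\paragraph{The factor $2$ is tight for $\alfu$.}
Take $k$ pages of weight $1$ and $k$ pages of weight $1/\sqrt k$, and normalize. Then $p_1\le1/k$, and Theorem~\ref{thm:exact} gives
\[
\costrate(\alfu)=1-\frac{k(k+1)}{(k+\sqrt k)^2}=\frac{2\sqrt k}{(\sqrt k+1)^2}.
\]
The best online cost rate is at most $p[k:m]=1/\sqrt k$, so the ratio tends to $2$. We do not claim that $2$ is optimal among all rules that remember only cached pages.

\paragraph{Future directions.}
The proof uses both the fixed tie-breaking order and the absence of a cap on the counters. We do not know whether Space-Saving stays within a constant factor of PLFU under every tie-breaking rule, or how large a cap suffices. It is also open whether $\E^n_\sigma[\alfu(\sigma)]\le2n\,p[k+1:m]+O(k)$ for all $n$. Theorem~\ref{thm:finite} is weaker than this, especially when $p[k:m]$ is small.

\appendix

\section{Proof of Theorem~\ref{thm:finite}}
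\label{app:finite}
We keep the notation of Section~\ref{sec:proof}. If $n<k\ell$, both quantities being compared lie in $[0,n]$, and $n\le\sqrt{kn\ell}$. So assume $n\ge k\ell$.

Every fault removes exactly one page, possibly a dummy, from one slot. By Lemma~\ref{lem:dynamics}(c), page $i$ leaves slot $s$ at step $t$ exactly when $Z^s_{t-1}=i$, the step is closing for $s$, and $i\notin B^s_t$. So by~\eqref{eq:filter},
\[
\E^n_\sigma[\alfu(\sigma)]=\sum_s\sum_i\sum_{t=1}^n\E\Big[\mu^s_{t-1}(i)\,\big(\Delta L^s_t-\Delta C^s_t(i)\big)\Big].
\]
Apply~\eqref{eq:abel} with $e_t(i)=L^s_t-C^s_t(i)-(v-w_i)t$, which is at most $2D^s$ in absolute value. By Lemma~\ref{lem:rate}, the expected cost is within $2\eta$ of
\[
\sum_i(v-w_i)\sum_{t=1}^n\Pr(i\in S_{t-1})=\sum_i(1-\rho_i)\,a_i .
\]
By~\eqref{eq:occupancy}, this is within $2(\eta+k)$ of $n\sum_i(1-\rho_i)w_i=n\cdot\costrate(\alfu)$. The total error is at most $4\eta+2k=O(\sqrt{kn\ell}/\tau)$. \qed

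\section{Proof of Theorem~\ref{thm:reset}}
\label{app:reset}
Take $k$ {\em big} pages of weight $1$ and $r=\lfloor\sqrt k\rfloor$ {\em small} pages of weight $\varepsilon=1/\ln k$. Normalize by the total weight $\Lambda=k+r\varepsilon\le2k$. Then $\costrate(\plfu)=2r\varepsilon/\Lambda$. Throughout, $k$ is sufficiently large.

\paragraph{The upper bound.}
Split the sequence into windows of $\lceil2\Lambda\ln k\rceil$ requests. The expected number of distinct pages in a window is at least $k-1/k+(1-e^{-2})r\ge k+0.8r$. So $\optim$ pays at least $0.8r$ per window in expectation, while $\plfu$ pays at most $4r+2$. Hence $\roe(\plfu)\le6$, and Theorem~\ref{thm:compare} gives $\roe(\alfu)\le\roe(\plfu)$.

\paragraph{The lower bound.}
Generate the requests by independent Poisson processes whose rates are the weights. The resulting sequence is i.i.d.\ with the required law. In this paragraph $t$ denotes continuous time. Put
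\[
t_0=\tfrac14\ln k,\qquad \varphi(t)=4+\big\lfloor\varepsilon(t-t_0)^+/2\big\rfloor .
\]
We define three events, each of probability $1-o(1)$ as $k\to\infty$.

First, the number of big pages not requested by time $t_0$ is binomial with mean $k^{3/4}$. Let $E_1$ be the event that it is at least $r$. On $E_1$, at most $k$ distinct pages are requested by time $t_0$, so there is no eviction up to that time.

Second, call a small page {\em good} if, for every $t\ge t_0$, it has received at least $\varphi(t)$ requests by time $t$. On the time scale $\varepsilon t$, its requests form a Poisson process $P$ of rate $1$, and $t_0$ becomes $1/4$. So the probability $\gamma$ of being good does not depend on $k$. To see that $\gamma>0$, note that $\inf_{u\ge0}(P(u)-u/2)$ is almost surely finite, and hence at least $-a$ with positive probability for some integer $a$. Also $P(1/4)\ge a+4$ with positive probability, and the increments after time $1/4$ are independent of this event. Let $E_2$ be the event that at least $g=\lceil\gamma r/2\rceil$ small pages are good. Different pages are good independently, so $\Pr(E_2)=1-o(1)$.

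Third, say that a fault at time $u$ starts a {\em streak} if at least $g$ big pages are outside the cache just after it, and the loaded page is requested $\varphi(u)-1$ more times before the next fault. Until the next fault the cache does not change. During that time, faults arrive at rate at least $g$, and requests for the loaded page arrive at rate at most $1$. So, given the past, a fault at time $u$ starts a streak with probability at most $g^{1-\varphi(u)}$. The expected number of streaks over all time is at most
\[
\int_0^\infty\Lambda\,g^{1-\varphi(u)}\,du\le2k\,g^{-3}\Big(t_0+\frac4\varepsilon\Big)=O\Big(\frac{\log k}{\sqrt k}\Big).
\]
Let $E_3$ be the event that there is no streak.

On $E_1\cap E_2\cap E_3$, all good pages are cached at time $t_0$, and we claim that none is ever evicted. Suppose that the first such eviction happens at time $t>t_0$. The evicted page has never been reset, so its counter is at least $\varphi(t)$. Since that counter is minimal, every cached page has a counter of at least $\varphi(t)$. Let $u<t$ be the time of the previous fault. During $[u,t)$ the cache holds at least $g$ small pages, so at least $g$ big pages are outside. The page loaded at $u$ has raised its counter from $1$ to at least $\varphi(t)\ge\varphi(u)$ without an intervening fault. This is a streak, a contradiction.

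Thus, with probability at least $1/2$, at least $g$ big pages are outside the cache at all times after $t_0$. By Fatou's lemma, the probability that the $n$-th request is a fault has limit inferior at least $g/(2\Lambda)$. Therefore
\[
\costrate(\rlfu)\ge\frac{g}{2\Lambda}\ge\frac{\gamma\ln k}{8}\cdot\frac{2r\varepsilon}{\Lambda}=\frac{\gamma\ln k}{8}\,\costrate(\plfu).
\]
Since $\optim$ costs no more than $\plfu$, also $\roe(\rlfu)\ge\frac\gamma8\ln k$. \qed

\section{Missing proofs in Section~\ref{sec:theory}}
\label{app:missing}
\begin{proof}[Proof of Lemma~\ref{lem:rate}]
Let $\theta=\sqrt{k\ell/n}\le1$. Since $kv\le1$, we have $nv\theta^2\le\ell$. We use the maximal inequalities for nonnegative sub- and supermartingales. We also use the bound $\E[e^{\lambda(Y-\E Y)}]\le e^{\lambda^2\E Y}$, valid for binomial $Y$ and $|\lambda|\le1$. All maxima over $t$ range over $0\le t\le n$.

\paragraph{Lower bound on $L_t$.}
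Order the slots by increasing counter, breaking ties by slot number, so that the victim comes first. Let $A$ be the set of pages in the last $k-j$ slots. The next request increments one of the first $j$ slots with probability
\[
1-p(A)\ge\sum_{i\notin A}w_i\ge kv-(k-j)v=jv .
\]
Let $V_t$ be the value of $\sum_je^{-\theta c_j}$ after step $t$. Its terms are nonincreasing along our order, so summation by parts gives
\[
\E[V_{t+1}\mid x_1,\dots,x_t]\le\big(1-(1-e^{-\theta})v\big)V_t\le e^{-(\theta-\theta^2)v}\,V_t .
\]
So $V_te^{(\theta-\theta^2)vt}$ is a supermartingale with initial value $k$. Moreover $L_t\ge\min_jc_j$, so $V_t\ge e^{-\theta L_t}$. Hence $X_1=\max_t(vt-L_t)$ satisfies $\Pr(X_1\ge x)\le ke^{\ell-\theta x}$.

\paragraph{Upper bound on $L_t$.}
Call a non-dummy page {\em heavy} if $p_i>v$, and {\em light} otherwise. Since $m>k$ and $\sum_iw_i=kv$, the number of heavy pages is $k-\beta$ for some integer $\beta\ge1$, and the light pages have total probability $\beta v$. By Lemma~\ref{lem:dynamics},
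\begin{equation}
\label{eq:balance}
q_t(i)=q_0(i)+N_i(t)-C_t(i).
\end{equation}
Dummies occur only in the first block, so every later block has at least $\beta$ light pages. Let $Y_t$ be the number of requests for light pages up to step $t$. By~\eqref{eq:balance}, $\beta(L_t-1)\le Y_t$. So $L_t-vt\le1+X_2$, where $X_2=\max_t(Y_t/\beta-vt)$. The submartingale $e^{\theta(Y_t/\beta-vt)}$ gives $\Pr(X_2\ge x)\le e^{\ell-\theta x}$. Altogether,
\[
\max_t|L_t-vt|\le D_0:=X_1+X_2+1 .
\]

\paragraph{Bounds on $C_t(i)$.}
For a dummy, $0\le C_t(i)\le1$ and $w_i=0$. For the other pages, keep each request for $i$ independently with probability $w_i/p_i$, and let $N_i'(t)$ count the kept requests. Let $X_3=\max_{i,t}|N'_i(t)-w_it|$. The process
\[
\sum_i\Big(\cosh\big(\theta(N'_i(t)-w_it)\big)-1\Big)
\]
is a nonnegative submartingale. Its mean at time $n$ is at most
\[
\sum_i\big(e^{nw_i\theta^2}-1\big)\le\sum_i\frac{w_i}{v}\big(e^{nv\theta^2}-1\big)\le ke^\ell,
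\]
by convexity. Since $\cosh u-1\ge e^u/4$ for $u\ge2$, we get $\Pr(X_3\ge x)\le4ke^{\ell-\theta x}$ whenever $\theta x\ge2$.

For a light page, $C_t(i)\le N_i(t)=N'_i(t)\le w_it+X_3$. For a heavy page, $C_t(i)\le L_t\le w_it+D_0$. For the lower bound, let $u\le t$ be the last time with $q_u(i)=0$, which exists because $q_0(i)=0$. Then $C_u(i)=N_i(u)$ by~\eqref{eq:balance}. At every closing step $t'\in(u,t]$ we have $i\in M_{t'}\subseteq B_{t'}$. Therefore
\[
C_t(i)=N_i(u)+L_t-L_u\ge w_iu-X_3+v(t-u)-2D_0\ge w_it-X_3-2D_0 .
\]

We conclude that $D\le X_3+2(X_1+X_2+1)$. Each $X_j$ satisfies $\Pr(X_j\ge x)\le2e^{2\ell-\theta x}$ whenever $\theta x\ge2$. Integrating gives $\E[X_j]\le(2\ell+3)/\theta$. Since $\ell/\theta=\sqrt{n\ell/k}\ge\ell\ge\ln2$, the lemma follows.
\end{proof}

\end{document}
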